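# The Sample Complexity of Metric Hypothesis Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many labelled examples are needed to learn a Mahalanobis metric when a source metric is available. Let $\rho_1,\dots,\rho_d$ be the eigenvalues of the target metric relative to the source, and let $\gamma$ be the relative margin. The answer is a truncated squared Bures distance,
$$K_\gamma=\min_{\beta>0}\sum_{i=1}^d\min\Big\{d,\ \Big\lfloor\big(\sqrt{\rho_i/\beta}-1\big)^2/\gamma^2\Big\rfloor\Big\}.$$
For every positive spectrum, and with no bound on the data, the minimax classification error is $K_\gamma/n$ in the separable case and the minimax excess pair error is $\sqrt{K_\gamma/n}$ in general. The upper and lower bounds match up to a logarithm and a constant rescaling of $\gamma$. In the separable case with $K_\gamma<d$ the logarithm disappears, and the optimal rate is attained by Information-Theoretic Metric Learning (ITML) from a suitably weighted source, followed by a nearest neighbour rule on the same sample. In contrast, biased Frobenius regularization can need quadratically more examples, however it is tuned.

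## 1. Introduction

A nearest neighbour classifier is only as good as the distance it uses. Supervised metric learning fits this distance to labelled data, most often through a positive semi-definite matrix $\mathbf M$ that keeps each class tight and different classes apart. When labels are scarce, it is common to start from a *source metric* $\mathbf M_{\mathcal S}$, known in advance or learned on another task, and to penalize departures from it. The usual penalties are the Frobenius distance and the LogDet divergence of ITML (Davis et al., 2007).

Perrot & Habrard (2015) named this setting *metric hypothesis transfer learning* and gave its first analysis. For the Frobenius penalty and bounded data, they showed that the learned metric is on average almost as good as the source. They also derived a weight $\beta$ for the source from a generalization bound. These results do not say how many examples a source saves, in which sense it has to resemble the target, or which algorithm makes the best use of it. They also concern a loss on pairs, whereas the metric is meant for a classifier.

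We answer these questions. Our main result (Theorem 4) fixes an arbitrary positive spectrum $\rho$ of the target relative to the source. It shows that the best possible classification error from $n$ examples satisfies
$$c\min\Big\{1,\frac{K_{13\gamma}}n\Big\}\ \le\ \mathcal E_n(\rho,\gamma)\ \le\ C\,\frac{(K_{\gamma/16}+1)\ln n}{n}.$$
The formula for $K_\gamma$ gives a price to each way in which the source can be wrong. In units of $1/\gamma^2$ examples:

- a small relative error $\delta$ along one direction costs about $\delta^2$;
- a direction that the source underweights by a large factor $\Lambda$ costs about $\Lambda$;
- a direction that it overweights costs at most $1$, whatever the factor.

No direction costs more than $d$ examples, and the overall scale of the source is free.

On the algorithmic side, we prove that ITML followed by the nearest neighbour rule has expected error at most $20\sum_i(\sqrt{\rho_i}-1)^2/(\gamma^2n)$. This bound involves neither the dimension nor the norm of the data. It remains finite when the LogDet divergence of the target is infinite. We also give a convex procedure that selects the source and its weight, and we show that the Frobenius penalty is suboptimal.

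Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 contains the analysis, Section 5 compares the regularizers, and Section 6 concludes. The longer proofs are in the supplementary material.

## 2. Notations and Definitions

Let $T=\{\mathbf z_i=(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be drawn i.i.d. from a distribution $\mathcal D_{\mathcal T}$ on $\mathbb R^d\times\mathbb Z$. Let $\mathbf M_{\mathcal S}\succ0$ be the source metric. We write $q_{\mathbf M}(\mathbf v)=\mathbf v^T\mathbf M\mathbf v$ and $\langle\cdot,\cdot\rangle$ for the trace inner product. The letters $c,C$ denote positive absolute constants, which may change from line to line.

For a pair $p=(\mathbf z,\mathbf z')$, let $\mathbf v_p=\mathbf x-\mathbf x'$, and let $s_p=1$ if $y=y'$ and $s_p=-1$ otherwise. A metric $\mathbf M\succeq0$ declares $p$ similar when $q_{\mathbf M}(\mathbf v_p)\le1$. For $0<\gamma\le1/2$, its margin and hinge loss are
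$$\mu_{\mathbf M}(p)=s_p\big(1-q_{\mathbf M}(\mathbf v_p)\big),\qquad l_\gamma(\mathbf M,p)=[\gamma-\mu_{\mathbf M}(p)]_+ .$$
This is the loss of Perrot & Habrard, with thresholds $1-\gamma$ and $1+\gamma$.

For a pair of independent examples, let $R(\mathbf M)$ be the probability of a wrong declaration, $L_\gamma(\mathbf M)=\mathbb E\,l_\gamma(\mathbf M,p)$, and $R_\gamma(\mathbf M)=\Pr[\mu_{\mathbf M}(p)<\gamma]$. Let $\widehat R_\gamma(\mathbf M)$ be the fraction of the $\binom n2$ training pairs with margin below $\gamma$. We say that $\mathbf M$ *$\gamma$-separates* $\mathcal D_{\mathcal T}$ if $R_\gamma(\mathbf M)=0$.

**Definition 1** (Nearest neighbour rule). *The classifier $h_{\mathbf M}$ returns the label of the training point nearest to $\mathbf x$ under $\mathbf M$ if their squared distance is at most $1$, and "new" otherwise. The correct answer on $(\mathbf x,y)$ is $y$ if this label occurs in $T$, and "new" otherwise. We write $\mathrm{err}(h)$ for the probability, given $T$, that $h$ is incorrect on a fresh example.*

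If $\mathbf M$ is right on all $n$ pairs $(\mathbf z,\mathbf z_i)$, then $h_{\mathbf M}$ is correct on $\mathbf z$. The error of the ordinary 1-NN rule is at most $\mathrm{err}(h_{\mathbf M})$ plus the mass of the classes absent from $T$.

**Definition 2** (Relative Bures distance). *The relative spectrum $\rho$ of $\mathbf M$ is the spectrum of $\mathbf M_{\mathcal S}^{-1/2}\mathbf M\mathbf M_{\mathcal S}^{-1/2}$. With $\psi(t)=(\sqrt t-1)^2$, we set $\mathcal B(\mathbf M,\mathbf M_{\mathcal S})=\sum_i\psi(\rho_i)$.*

This is the squared Bures–Wasserstein distance (Bhatia et al., 2019), computed in coordinates where the source is Euclidean. It is convex in $\mathbf M$.

**Definition 3** (Transfer dimension). *For $\varepsilon>0$,*
$$K_\varepsilon(\mathbf M)=K_\varepsilon(\rho)=\min_{\beta>0}\sum_{i=1}^d\min\big\{d,\lfloor\psi(\rho_i/\beta)/\varepsilon^2\rfloor\big\}.$$

Taking $\beta\ge\max_i\rho_i$ shows that $K_\varepsilon\le d\lfloor\varepsilon^{-2}\rfloor$.

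**Definition 4** (Minimax errors). *Let $\mathcal O(\rho)$ be the set of metrics with relative spectrum $\rho$. Set*
$$\mathcal E_n(\rho,\gamma)=\inf_{h}\sup_{\mathcal D_{\mathcal T}}\mathbb E\,\mathrm{err}(h),\qquad 
\mathcal A_n(\rho,\gamma)=\inf_{f}\sup_{\mathcal D_{\mathcal T}}\Big(\mathbb E R(f)-\inf_{\mathbf M\in\mathcal O(\rho)}R_\gamma(\mathbf M)\Big).$$
*The first supremum is over distributions $\gamma$-separated by a member of $\mathcal O(\rho)$, and the second is over all distributions. The infima are over all learning algorithms that output a classifier $h$, respectively a same-or-different predictor $f$.*

These algorithms know $\mathbf M_{\mathcal S}$, $\rho$ and $\gamma$, and they need not output a metric.

The LogDet divergence is $D(\mathbf M,\mathbf M_{\mathcal S})=\sum_i(\rho_i-1-\ln\rho_i)$. Given a training margin $\gamma'$ and a weight $\omega>0$, we consider ITML and its hinge version:
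$$\min_{\mathbf M\succ0}\ D(\mathbf M,\mathbf M_{\mathcal S})\quad\text{s.t. }\mu_{\mathbf M}(p)\ge\gamma'\text{ for all training pairs }p,\tag{1}$$
$$\min_{\mathbf M\succ0}\ D(\mathbf M,\mathbf M_{\mathcal S})+\omega\sum_p l_{\gamma'}(\mathbf M,p).\tag{2}$$

Everything above is invariant under the change of variables $\mathbf x\mapsto\mathbf M_{\mathcal S}^{1/2}\mathbf x$. In the proofs we therefore take $\mathbf M_{\mathcal S}=\mathbf I$ and write $\mathcal B(\mathbf M)=\operatorname{tr}\mathbf M+d-2\operatorname{tr}\mathbf M^{1/2}$.

## 3. Related Work

### 3.1. Metric Learning

Xing et al. (2002) learn a Mahalanobis matrix from similar and dissimilar pairs, and LMNN (Weinberger et al., 2005) uses local triplets. Problem (1) is due to Davis et al. (2007). Online variants of it have regret bounds for bounded inputs, stated in terms of the LogDet divergence to a comparator (Davis et al., 2007; Jain et al., 2008). We will see that this divergence can overstate the number of examples needed by an unbounded factor.

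### 3.2. Theoretical Frameworks in Metric Learning

Pairwise risks have been bounded through stability (Jin et al., 2009; Lei et al., 2020), robustness (Bellet & Habrard, 2015) and Rademacher complexity (Cao et al., 2016). For bounded data and metrics, Verma & Branson (2015) prove upper and lower bounds in terms of the dimension, with refinements based on the Frobenius norm. Jain et al. (2017) treat low-rank metrics, Kozdoba & Mannor (2021) nonlinear embeddings, and Alon et al. (2024) triplet labels on a finite set.

These works do not describe the sample complexity as a function of a source and a target, and we know of no earlier result that does. The survey of Bellet et al. (2013) lists guarantees for the final classifier as largely open.

### 3.3. Biased Regularization and Tools

Kuzborskij & Orabona (2013) analyse biased regularization for least squares. Perrot & Habrard (2015) carry the approach over to metrics. They leave open the treatment of other regularizers and the choice among several sources, which we address in Sections 4.1 and 4.3.

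Our proofs borrow several ideas. Bounding leave-one-out errors by Lagrange multipliers is classical for support vector machines (Vapnik & Chapelle, 2000), and removing two examples at once follows Perrot & Habrard. Lemma 1 is a form of the variational formula for the Bures distance (Alberti, 1983; Bhatia et al., 2019). Lemma 3 combines determinant maximization, as in barycentric spanners (Awerbuch & Kleinberg, 2004), with the potential used in linear-size spectral sparsification (Batson et al., 2012; Allen-Zhu et al., 2015).

## 4. Contribution

The analysis has four parts. We first bound the expected error of ITML by the Bures distance. We then prove a bound in terms of $K_\gamma$ that holds for all metrics at once, and use it to choose the source and its weight. Finally, we show that no algorithm does better.

### 4.1. On average analysis

The divergence $D$ is strictly convex and has compact sublevel sets in the positive definite cone. Hence (2) has a unique solution $\widehat{\mathbf M}$. So does (1) whenever some $\mathbf M\succeq0$ has all its training margins above $\gamma'$, since adding a small multiple of $\mathbf I$ gives a feasible point. The optimality conditions provide multipliers with
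$$\widehat{\mathbf M}^{-1}=\mathbf I+\sum_p\alpha_ps_p\mathbf v_p\mathbf v_p^T,\qquad\alpha_p\ge0,\qquad\alpha_p=0\ \text{ if }\mu_{\widehat{\mathbf M}}(p)>\gamma'.\tag{3}$$
For (2) we also have $\alpha_p\le\omega$, with equality if $\mu_{\widehat{\mathbf M}}(p)<\gamma'$.

**Lemma 1** (Variational inequality). *For $\mathbf A\succ0$ and $\mathbf M\succeq0$,*
$$\mathcal B(\mathbf M)-\langle\mathbf A-\mathbf I,\mathbf A^{-1}-\mathbf M\rangle=\operatorname{tr}\mathbf A^{-1}+\operatorname{tr}(\mathbf A\mathbf M)-2\operatorname{tr}\mathbf M^{1/2}\ \ge0 .$$

*Proof.* Expand the left side. The middle expression equals $\|\mathbf A^{1/2}\mathbf M^{1/2}-\mathbf A^{-1/2}\|_{\mathcal F}^2$. □

Taking $\mathbf A=\widehat{\mathbf M}^{-1}$ and using (3), we obtain for every $\mathbf M\succeq0$
$$\sum_p\alpha_p\big(\mu_{\mathbf M}(p)-\mu_{\widehat{\mathbf M}}(p)\big)\le\mathcal B(\mathbf M).\tag{4}$$
So although ITML minimizes the LogDet divergence, its multipliers are controlled by the Bures distance. The next lemma shows that the multipliers in turn control its stability.

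**Lemma 2** (Multiplicative stability). *Let $\mathbf M'$ solve the same problem as $\widehat{\mathbf M}$, with the same $\gamma'$ and $\omega$, after a set $Q$ of pairs is deleted. Let $a=\sum_{p\in Q}\alpha_pq_{\widehat{\mathbf M}}(\mathbf v_p)$. If $\mathbf M'$ is wrong on a pair $p$, then $\min\{\mu_{\widehat{\mathbf M}}(p),1/2\}\le2a$.*

*Proof.* We may assume $a\le1/4$. Let $\nu_k$ be the eigenvalues of $\widehat{\mathbf M}^{-1/2}\mathbf M'\widehat{\mathbf M}^{-1/2}$ and let $u=\max_k|\nu_k-1|$. Then $|q_{\mathbf M'}-q_{\widehat{\mathbf M}}|\le u\,q_{\widehat{\mathbf M}}$ everywhere.

Let $\alpha'_p$ be the multipliers of $\mathbf M'$. For $p\notin Q$, the conditions on the multipliers give $(\alpha_p-\alpha_p')(\mu_{\widehat{\mathbf M}}(p)-\mu_{\mathbf M'}(p))\le0$. Subtracting the two instances of (3) therefore yields
$$\frac{u^2}{1+u}\le\sum_k\frac{(\nu_k-1)^2}{\nu_k}=\langle\widehat{\mathbf M}^{-1}-\mathbf M'^{-1},\mathbf M'-\widehat{\mathbf M}\rangle\le\sum_{p\in Q}\alpha_p\,|q_{\mathbf M'}(\mathbf v_p)-q_{\widehat{\mathbf M}}(\mathbf v_p)|\le au .$$
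Thus $u\le a/(1-a)\le4a/3\le1/3$.

If $\mathbf M'$ is wrong on a similar pair, then $q_{\widehat{\mathbf M}}(\mathbf v_p)>1/(1+u)$, so $\mu_{\widehat{\mathbf M}}(p)\le u\le 2a$. If it is wrong on a dissimilar pair, then $q_{\widehat{\mathbf M}}(\mathbf v_p)\le1/(1-u)$, so $\mu_{\widehat{\mathbf M}}(p)\le u/(1-u)\le2a$. □

**Theorem 1** (Nearest neighbour bound for ITML). *Suppose that $\mathbf M\succeq0$ $\gamma$-separates $\mathcal D_{\mathcal T}$. The solution of (1) with $\gamma'=\gamma/2$ satisfies*
$$\mathbb E\,\mathrm{err}(h_{\widehat{\mathbf M}})\le\frac{20\,\mathcal B(\mathbf M,\mathbf M_{\mathcal S})}{\gamma^2(n+1)} .$$

*Proof.* Solve (1) on $n+1$ examples. Almost surely, $\mathbf M$ has margin at least $\gamma$ on all their pairs. A pair with $\alpha_p>0$ has $\mu_{\widehat{\mathbf M}}(p)=\gamma/2$, and hence $q_{\widehat{\mathbf M}}(\mathbf v_p)\le5/4$. By (4), $\sum_p\alpha_p\le2\mathcal B(\mathbf M)/\gamma$.

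Let $a_i=\sum_{p\ni i}\alpha_pq_{\widehat{\mathbf M}}(\mathbf v_p)$. Each pair is counted twice, so $\sum_ia_i\le5\mathcal B(\mathbf M)/\gamma$.

Suppose the classifier trained without $\mathbf z_i$ is incorrect on $\mathbf z_i$. Then its metric is wrong on a pair containing $i$, and Lemma 2 gives $a_i\ge\gamma/4$. This happens for at most $20\mathcal B(\mathbf M)/\gamma^2$ of the $n+1$ indices. Exchangeability concludes the proof. □

The same argument tolerates noise.

**Theorem 2** (On average bound). *Let $0<\theta\le1/2$, $\gamma'=(1-\theta)\gamma$ and $\omega=\theta\gamma/(6(n+1))$. For every distribution, the solution of (2) satisfies*
$$\mathbb E R(\widehat{\mathbf M})\le(1+3\theta)\inf_{\mathbf M\succeq0}\Big\{\frac{L_\gamma(\mathbf M)}{\gamma}+\frac{12\,\mathcal B(\mathbf M,\mathbf M_{\mathcal S})}{\theta\gamma^2n}\Big\}.$$

*Proof.* See Supplement B. □

The learned metric thus competes with every metric, including the source. The tuning does not depend on the comparator or on the scale of the data.

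### 4.2. Consistency analysis

We now turn to a high-probability bound that is valid for any algorithm. It rests on the fact that a metric close to the source can be described by a few data vectors.

**Lemma 3** (Sparse description). *Let $\mathbf M\succeq0$, $\beta>0$, $0<\varepsilon\le1$ and $B=\mathcal B(\mathbf M,\beta\mathbf I)$. Let $V$ be a finite family of vectors. There are positive definite matrices*
$$\mathbf A=\beta^{-1}\mathbf I+\frac18\sum_{\mathbf v\in S}\mathbf v\mathbf v^T,\qquad\mathbf H=\mathbf A+\frac\varepsilon{32}\sum_{t=1}^{t_0}\sigma_t\mathbf u_t\mathbf u_t^T,$$
*with $S\subseteq V$, $\mathbf u_t\in V$, $\sigma_t=\pm1$ and $|S|+t_0\le132B/\varepsilon^2$, such that the function*
$$g(\mathbf v)=\begin{cases}2&\text{if }\mathbf v^T\mathbf A^{-1}\mathbf v>8,\\ \min\{2,\ \mathbf v^T\mathbf H^{-1}\mathbf A\mathbf H^{-1}\mathbf v\}&\text{otherwise}\end{cases}$$
*satisfies $|g(\mathbf v)-\min\{2,q_{\mathbf M}(\mathbf v)\}|\le\varepsilon$ on $V$.*

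*Proof.* Replacing $(\mathbf v,\mathbf M)$ by $(\sqrt\beta\,\mathbf v,\mathbf M/\beta)$, we may take $\beta=1$.

*Choice of $\mathbf A$.* Let $V_0=\{\mathbf v\in V:q_{\mathbf M}(\mathbf v)\le2\}$, and choose $S\subseteq V_0$ to maximize $2^{-|S|}\det\mathbf A$. Adding or removing $\mathbf v$ multiplies the determinant by the positive number $1\pm\mathbf v^T\mathbf A^{-1}\mathbf v/8$. Hence $\mathbf v^T\mathbf A^{-1}\mathbf v\le8$ on $V_0$ and $\mathbf v^T\mathbf A^{-1}\mathbf v\ge4$ on $S$. In particular, $g$ is exact in its first case. Lemma 1 gives $|S|(4-2)/8\le B$, so $|S|\le4B$.

The matrix $\widetilde{\mathbf M}=\mathbf A^{1/2}\mathbf M\mathbf A^{1/2}$ has the same eigenvalues as $\mathbf M^{1/2}\mathbf A\mathbf M^{1/2}\succeq\mathbf M$. Its trace is at most $\operatorname{tr}\mathbf M+|S|/4$. Therefore $\mathcal B(\widetilde{\mathbf M})\le B+|S|/4\le2B$.

*Choice of $\mathbf H$.* Start from $\mathbf H=\mathbf A$, and put $\mathbf W=\mathbf A^{1/2}\mathbf H^{-1}\mathbf A^{1/2}$ and $\eta=\varepsilon/32$. By Lemma 1, the potential
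$$\Phi=\operatorname{tr}\mathbf W+\operatorname{tr}(\mathbf W^{-1}\widetilde{\mathbf M})-2\operatorname{tr}\widetilde{\mathbf M}^{1/2}$$
is nonnegative. Initially it equals $\mathcal B(\widetilde{\mathbf M})\le2B$.

Suppose the conclusion fails at $\mathbf v$. Then $\tilde{\mathbf v}=\mathbf A^{-1/2}\mathbf v$ satisfies $\|\tilde{\mathbf v}\|^2\le8$. Write
$$q=q_{\mathbf M}(\mathbf v),\qquad\hat q=\|\mathbf W\tilde{\mathbf v}\|^2=\mathbf v^T\mathbf H^{-1}\mathbf A\mathbf H^{-1}\mathbf v,\qquad w=\tilde{\mathbf v}^T\mathbf W\tilde{\mathbf v}\le\sqrt{8\hat q}.$$
By the Sherman–Morrison formula, adding $\sigma\eta\,\mathbf v\mathbf v^T$ to $\mathbf H$ changes $\Phi$ by $\sigma\eta\big(q-\hat q/(1+\sigma\eta w)\big)$.

- If $g(\mathbf v)$ is too small, then $\hat q<2$ and $q>\hat q+\varepsilon$. Take $\sigma=-1$. Since $\eta w\le\varepsilon/8$, the matrix $\mathbf H$ stays positive definite, and $\hat q/(1-\eta w)\le\hat q+\varepsilon/2$.
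- If $g(\mathbf v)$ is too large, then $q+\varepsilon<g(\mathbf v)=\min\{2,\hat q\}$. Take $\sigma=1$. Since $x/(1+\eta\sqrt{8x})$ is increasing, $\hat q/(1+\eta w)\ge g(\mathbf v)/(1+4\eta)\ge g(\mathbf v)-\varepsilon/4$.

In both cases $\Phi$ drops by at least $\eta\varepsilon/2$. The process therefore stops after at most $128B/\varepsilon^2$ steps. □

Counting these descriptions gives a covering bound.

**Lemma 4** (Growth bound). *For any $N\ge1$ labelled pairs and any integer $k\ge0$, there is a family $\mathcal G$ of sets of these pairs, with $\ln|\mathcal G|\le C(k+1)\ln(N+k+1)$, that has the following property. For every $\mathbf M\succeq0$ with $K_{\gamma/16}(\mathbf M)\le k$, some $E\in\mathcal G$ satisfies*
$$\{p:\mu_{\mathbf M}(p)\le0\}\subseteq E\subseteq\{p:\mu_{\mathbf M}(p)<\gamma\}.$$

*Proof.* See Supplement C. □

**Theorem 3** (Generalization bound). *Let $\Delta(\mathbf M)=\big((K_{\gamma/16}(\mathbf M)+1)\ln n+\ln\frac1\delta\big)/n$. For every distribution, with probability at least $1-\delta$, all $\mathbf M\succeq0$ satisfy:*

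*(a) if $\widehat R_\gamma(\mathbf M)=0$, then $\mathrm{err}(h_{\mathbf M})\le C\Delta(\mathbf M)$;*

*(b) $R(\mathbf M)\le\widehat R_\gamma(\mathbf M)+C\sqrt{\Delta(\mathbf M)}$.*

*Proof.* See Supplement C. □

The right-hand sides depend only on the training set and on the eigenvalues of the learned metric relative to the source.

### 4.3. Refinement with weighted source hypotheses

The best weight for the Bures distance has a closed form. For $\mathbf M\ne0$, minimizing a quadratic in $\beta^{-1/2}$ gives
$$\min_{\beta>0}\mathcal B(\mathbf M,\beta\mathbf M_{\mathcal S})=d\,(1-F),\qquad F=\frac{(\sum_i\sqrt{\rho_i})^2}{d\sum_i\rho_i}\in(0,1].$$
We call $F$ the *fidelity* of the source. The weight can be learned together with the metric through the convex problem
$$\inf_{\mathbf N\succeq0,\ \tau>0}\mathcal B(\mathbf N,\mathbf M_{\mathcal S})\quad\text{s.t. }s_p\big(\tau-q_{\mathbf N}(\mathbf v_p)\big)\ge\gamma\tau\text{ for all training pairs }p.\tag{5}$$
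Its output is the metric $\mathbf N/\tau$, with weight $\beta=1/\tau$.

**Corollary 1** (Choice of the source and its weight). *Suppose that $\mathbf M\neq0$ $\gamma$-separates $\mathcal D_{\mathcal T}$, and that $J$ sources are given, with unknown fidelities $F_1,\dots,F_J$. Solve (5) for each source to within $\gamma^2$ of the infimum, and let $\widehat{\mathbf M}$ be the output with the smallest objective. With probability at least $1-\delta$,*
$$\mathrm{err}(h_{\widehat{\mathbf M}})\le\frac Cn\Big[\Big(\frac{d\,(1-\max_jF_j)}{\gamma^2}+1\Big)\ln n+\ln\frac J\delta\Big].$$

*Proof.* The point $(\tau\mathbf M,\tau)$ is feasible for every $\tau>0$. So the selected objective value is at most $d(1-\max_jF_j)+\gamma^2$. Relative to the selected source, taking $\beta=1/\tau$ shows that $K_{\gamma/16}(\widehat{\mathbf M})$ is at most $256/\gamma^2$ times this value. Apply Theorem 3(a) to each source, with $\delta/J$ in place of $\delta$. □

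Any source gives a complexity of at most $d/\gamma^2$. A source of fidelity $F$ removes the fraction $F$ of this bound.

### 4.4. Optimality

The lower bounds need many binary choices that can all be made without changing the spectrum.

**Lemma 5** (Shattering with a prescribed spectrum). *Let $d\ge14$, let $\rho$ be positive, and suppose $K_\Gamma(\rho)\ge1$, which forces $\Gamma\le1$. There are $N\ge cK_\Gamma(\rho)$ and vectors $\mathbf e,\mathbf v_1^\pm,\dots,\mathbf v_N^\pm$ with the following property. For every $\sigma\in\{\pm1\}^N$, some $\mathbf M_\sigma\in\mathcal O(\rho)$ satisfies, for all $j$ and $\iota=\pm1$,*
$$q_{\mathbf M_\sigma}(\mathbf e)=1,\qquad\mathbf e^T\mathbf M_\sigma\mathbf v_j^\iota=0,\qquad\frac\Gamma{13}\le\iota\sigma_j\big(1-q_{\mathbf M_\sigma}(\mathbf v_j^\iota)\big)\le1,\qquad q_{\mathbf M_\sigma}(\mathbf v_j^+-\mathbf v_j^-)\ge\frac43 .$$

*Proof.* See Supplement D. □

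**Theorem 4** (Sample complexity of metric transfer). *Let $d\ge14$, $n\ge2$ and $0<\gamma\le1/2$. For every source and every positive relative spectrum $\rho$:*

*(a)* $\quad c\min\{1,K_{13\gamma}/n\}\le\mathcal E_n(\rho,\gamma)\le C(K_{\gamma/16}+1)(\ln n)/n$.

*(b) If $K_{\gamma/16}<d$, then $\mathcal E_n(\rho,\gamma)\le K_{\gamma/16}/n$. This bound is attained by ITML with $\gamma'=\gamma/4$ and source $\beta\mathbf M_{\mathcal S}$, where $\beta$ attains the minimum defining $K_{\gamma/16}$.*

*(c)* $\quad c\min\{1,\sqrt{K_{208\gamma}/n}\}\le\mathcal A_n(\rho,\gamma)\le C\sqrt{(K_{\gamma/16}+1)(\ln n)/n}$. *This lower bound holds with two classes.*

*Proof. Upper bounds in (a) and (c).* Minimize $\widehat R_\gamma$ over $\mathcal O(\rho)$ and apply Theorem 3 with $\delta=1/n$. The expected minimum is at most $\inf_{\mathcal O(\rho)}R_\gamma$, and in (a) the minimum is zero almost surely.

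*Part (b).* Let $\varepsilon=\gamma/16$ and let $\mathbf M$ be the target. Obtain $\mathbf M'$ by changing to $\beta$ each eigenvalue with $\psi(\rho_i/\beta)<\varepsilon^2$. Then $(1-\varepsilon)^2\mathbf M'\preceq\mathbf M\preceq(1+\varepsilon)^2\mathbf M'$, so $\mathbf M'$ $(\gamma/2)$-separates the distribution. No term of $K_\varepsilon$ reaches $d$, and $x\le2\lfloor x\rfloor$ for $x\ge1$. Hence $\mathcal B(\mathbf M',\beta\mathbf I)\le2\varepsilon^2K_\varepsilon$. Theorem 1 bounds the error by $\frac{160}{256}K_\varepsilon/(n+1)$.

*Lower bound in (a).* Assume $K_{13\gamma}\ge1$, so that $\gamma\le1/13$. Apply Lemma 5 with $\Gamma=13\gamma$, and let $N'=\min\{N,n\}$. For each $j\le N'$, place:

- a query at $2j\mathbf e$, with label $\sigma_jj$ and mass $1/(3n)$;
- two anchors at $2j\mathbf e+\mathbf v_j^\pm$, with labels $\pm j$ and mass $1/(3N')$ each.

Put the remaining mass at the origin with label $0$. Points with different indices $j$, counting the origin as $j=0$, have squared distance at least $4$. Together with Lemma 5, this shows that $\mathbf M_\sigma$ $\gamma$-separates the distribution.

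Draw $\sigma$ uniformly. Each anchor has mass at least $1/(3n)$. So $T$ contains both anchors of $j$ but not its query with probability at least $n(n-1)(3n)^{-2}(1-1/n)^{n-2}\ge1/(9e)$. Given such a $T$, the sign $\sigma_j$ is still uniform, and any classifier is incorrect on the query with probability at least $1/2$. The expected error is therefore at least $cN'/n$.

*Lower bound in (c).* Assume $K_{208\gamma}\ge1$, apply Lemma 5 with $\Gamma=208\gamma$, and let $\eta=\frac14\min\{1,\sqrt{N/n}\}$. Put mass $1/2$ at the origin with label $1$. Put mass $1/(2N)$ at each $\mathbf x_j=(\sqrt{15}\,\mathbf e+\mathbf v_j^+)/4$, with a label $\pm1$ of mean $\eta\sigma_j$. Then
$$\sigma_j\big(1-q_{\mathbf M_\sigma}(\mathbf x_j)\big)\ge\gamma,\qquad q_{\mathbf M_\sigma}(\mathbf x_j-\mathbf x_k)\le1/2,$$
so $R_\gamma(\mathbf M_\sigma)=R(\mathbf M_\sigma)$.

The metric $\mathbf M_\sigma$ is Bayes optimal on pairs that involve the origin. Pairs joining the origin to some $\mathbf x_j$ have total mass $1/2$, and disagreeing with $\mathbf M_\sigma$ on one of them costs $\eta$. Pairs $(\mathbf x_j,\mathbf x_k)$ have total mass $1/4$, and disagreeing there gains at most $\eta^2$.

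Flipping one sign $\sigma_j$ changes the law of $T$ by at most $3n\eta^2/(2N)$ in Kullback–Leibler divergence. By Pinsker's inequality, this is at most $1/4$ in total variation. For uniform $\sigma$, any guess of $\sigma_j$ is thus wrong with probability at least $1/4$. The expected excess error is at least $\eta/8-\eta^2/4\ge\eta/16$. □

As with other scale-sensitive dimensions, the two sides of the theorem are evaluated at margins that differ by a constant factor. Since the lower bounds hold for each spectrum separately, no function of the spectrum essentially smaller than $K$ can bound the sample complexity.

## 5. Comparison of the Regularizers

Take $\mathbf M_{\mathcal S}=\mathbf I$. Since $\psi(t)\le(t-1)^2$ and $\psi(t)\le t-1-\ln t$, the quantity $\mathcal B(\mathbf M)$ never exceeds the squared Frobenius distance or the LogDet divergence. Table 1 shows that both gaps can be unbounded.

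| Relative spectrum | Squared Frobenius distance | LogDet divergence | $K_\gamma$ |
|---|---|---|---|
| $(\Lambda,1,\dots,1)$ | $\Lambda^2$ | $\Lambda$ | $\min\{d,\Lambda/\gamma^2\}$ |
| $(1/\Lambda,1,\dots,1)$ | $1$ | $\ln\Lambda$ | $\min\{d,1/\gamma^2\}$ |

*Table 1. Orders of magnitude for $\Lambda\ge4$, $\gamma\le1/4$ and $d\ge2$.*

By Theorem 1, ITML does not pay the factor $\ln\Lambda$ in the second row. The Frobenius algorithm does pay the factor $\Lambda^2$ in the first.

**Proposition 1** (Frobenius regularization is suboptimal). *For every $n\ge2$ there is a distribution that is $\frac12$-separated by a metric with spectrum $(\Lambda,1,\dots,1)$, $\Lambda=36\sqrt n$, and has the following property. Let $\widehat{\mathbf M}$ minimize*
$$\sum_pl_\gamma(\mathbf M,p)+\lambda\|\mathbf M-\beta\mathbf I\|_{\mathcal F}^r$$
*over $\mathbf M\succeq0$, where $r\in\{1,2\}$, and where $\gamma\le1/2$, $\lambda>0$ and $\beta\ge0$ may depend on $T$. Then $\mathbb E\,\mathrm{err}(h_{\widehat{\mathbf M}})\ge1/25$.*

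On the same distribution, ITML has error $\mathcal O(1/\sqrt n)$ by Theorem 1.

*Proof.* Take an orthonormal basis $\mathbf e,\mathbf w,\mathbf f_1,\mathbf g_1,\dots,\mathbf f_n,\mathbf g_n$. For each $j\le n$, give mass $1/(3n)$ to each of the three points
$$2j\mathbf e,\qquad2j\mathbf e+\mathbf f_j/\sqrt2,\qquad2j\mathbf e+\mathbf g_j/2+\sqrt{2/\Lambda}\,\mathbf w,$$
with labels $j$, $j$ and $-j$. The metric $\mathbf I+(\Lambda-1)\mathbf w\mathbf w^T$ $\frac12$-separates this distribution.

Call $j$ *lonely* if $T$ contains its first point but neither of the other two. This has probability at least $1/(3e)$. For such a $j$, the vectors $\mathbf f_j$ and $\mathbf g_j$ are eigenvectors of $\widehat{\mathbf M}$ with eigenvalue $\beta$. Otherwise, resetting their rows and columns to those of $\beta\mathbf I$ would preserve feasibility and the training loss while reducing the penalty.

If $\beta>2$, the second point of every lonely $j$ has squared distance above $1$ from all of $T$. It is wrongly declared new.

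If $\beta\le2$, consider the diagonal matrix with entries $6$ on the $\mathbf g_j$, $\beta$ on $\mathbf w$, and $1$ elsewhere. It has zero loss and lies within $7\sqrt n$ of $\beta\mathbf I$. Hence $\|\widehat{\mathbf M}-\beta\mathbf I\|_{\mathcal F}\le7\sqrt n$, and so $q_{\widehat{\mathbf M}}(\mathbf w)\le9\sqrt n$. The third point of every lonely $j$ then has squared distance at most $\beta/4+18\sqrt n/\Lambda\le1$ from the first. It wrongly receives a label from $T$.

In both cases, each lonely $j$ contributes $1/(3n)$ to the error. The expected error is thus at least $1/(9e)\ge1/25$. □

## 6. Conclusion

The value of a source metric is determined by the eigenvalues of the target relative to it, through a truncated Bures distance. This holds for the nearest neighbour error in the separable case and for the pair error under arbitrary noise, without any bound on the data. In the separable case with transfer dimension below $d$, ITML with the right weight attains the optimal rate, while biased Frobenius regularization does not.

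Some gaps remain. We lose a logarithm when the weight is unknown, when the transfer dimension is at least $d$, and in Theorem 4(c). Our convex procedures do not exploit the cap of $d$ examples per direction, and we do not know whether an efficient algorithm can. Finally, the lower bound in Theorem 4(a) uses a number of classes that grows with the transfer dimension, so separable problems with few classes may be easier.

---

# Supplementary Material

## A. Overview

We prove Theorem 2, then Lemma 4 and Theorem 3, and finally Lemma 5. Throughout, $\mathbf M_{\mathcal S}=\mathbf I$. We use three classical facts.

- **(F1)** Any $m\ge1$ real polynomials of degree at most $t\ge1$ in $\ell$ variables realize at most $(Cmt)^\ell$ sign vectors in $\{-,0,+\}^m$ (Warren, 1968; Pollack & Roy, 1993).
- **(F2)** A subset of $\{\pm1\}^m$ with more than $\sum_{i<t}\binom mi$ elements shatters some $t$ coordinates (Sauer, 1972).
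- **(F3)** An $r\times k$ standard Gaussian matrix has expected operator norm at most $\sqrt r+\sqrt k$ (Davidson & Szarek, 2001). By Jensen's inequality, a uniform sign matrix therefore has expected norm at most $\sqrt{\pi/2}\,(\sqrt r+\sqrt k)$.

## B. On average analysis

*Proof of Theorem 2.* Solve (2) on $n+2$ examples, with the same $\omega$. Let $N=\binom{n+2}2$ and $\ell_p=l_{\gamma'}(\widehat{\mathbf M},p)$, and define $a_i$ as in the proof of Theorem 1. Put
$$\lambda=\frac1{\omega N}=\frac{12}{\theta\gamma(n+2)}.$$

Suppose that the metric learned without $\mathbf z_i$ and $\mathbf z_j$ is wrong on $p=(\mathbf z_i,\mathbf z_j)$. By Lemma 2,
$$\gamma'=\ell_p+\min\{\mu_{\widehat{\mathbf M}}(p),\gamma'\}\le\ell_p+2(a_i+a_j).$$
Let $\bar R$ be the expected pair error of the algorithm on $n$ examples. Averaging over $p$ and using exchangeability gives
$$\gamma'\bar R\le\mathbb E\Big[\lambda\omega\sum_p\ell_p+\frac8{n+2}\sum_p\alpha_pq_{\widehat{\mathbf M}}(\mathbf v_p)\Big].$$

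If $\alpha_p>0$, then $\mu_{\widehat{\mathbf M}}(p)=\gamma'-\ell_p$, and hence $q_{\widehat{\mathbf M}}(\mathbf v_p)\le3/2+\ell_p$. We also have $\alpha_p\ell_p=\omega\ell_p$ for every $p$. Since $8/(n+2)\le\lambda\theta/3$ and $12/(n+2)=\lambda\theta\gamma$, it follows that
$$\gamma'\bar R\le(1+\theta/3)\,\lambda\,\mathbb E\Big[\omega\sum_p\ell_p+\theta\gamma\sum_p\alpha_p\Big].$$

For any $\mathbf M\succeq0$, we have $\mu_{\mathbf M}(p)\ge\gamma-l_\gamma(\mathbf M,p)$. Inequality (4) and $\alpha_p\le\omega$ then give
$$\omega\sum_p\ell_p+\theta\gamma\sum_p\alpha_p\le\mathcal B(\mathbf M)+\omega\sum_pl_\gamma(\mathbf M,p).$$
Therefore $(1-\theta)\gamma\bar R\le(1+\theta/3)\big(\lambda\mathcal B(\mathbf M)+L_\gamma(\mathbf M)\big)$. Finally, $(1+\theta/3)/(1-\theta)\le1+3\theta$ for $\theta\le1/2$. □

## C. Consistency analysis

*Proof of Lemma 4.* Let $\varepsilon=\gamma/16$, let $\beta$ attain the minimum in $K_\varepsilon(\mathbf M)\le k$, and put $t_i=\psi(\rho_i/\beta)/\varepsilon^2$. Call an eigenvalue *small* if $t_i<1$, and *saturated* if $t_i\ge d$. There are at most $k/d$ saturated eigenvalues.

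*Approximation.* Obtain $\mathbf M_1$ from $\mathbf M$ by changing all small and saturated eigenvalues to $\beta$. Then $\mathcal B(\mathbf M_1,\beta\mathbf I)\le2k\varepsilon^2$.

Let $\mathbf G$ multiply each saturated eigenvector by $\sqrt{\rho_i/\beta}$ and fix the other eigenvectors. We can write $\mathbf G=\mathbf I+\mathbf U_1\mathbf U_2^T$ with $\mathbf U_1,\mathbf U_2\in\mathbb R^{d\times\lfloor k/d\rfloor}$. The matrices $\mathbf G^T\mathbf M_1\mathbf G$ and $\mathbf M$ differ only in the small eigenvalues, so
$$(1-\varepsilon)^2q_{\mathbf M_1}(\mathbf G\mathbf v)\le q_{\mathbf M}(\mathbf v)\le(1+\varepsilon)^2q_{\mathbf M_1}(\mathbf G\mathbf v).$$
After truncation at $2$, the values $q_{\mathbf M}(\mathbf v)$ and $q_{\mathbf M_1}(\mathbf G\mathbf v)$ thus differ by at most $5\varepsilon$.

Apply Lemma 3 to $\mathbf M_1$ and the vectors $\mathbf G\mathbf v_p$. The resulting function satisfies $|g(\mathbf G\mathbf v_p)-\min\{2,q_{\mathbf M}(\mathbf v_p)\}|\le6\varepsilon<\gamma/2$. Hence
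$$E=\{p:s_p(1-g(\mathbf G\mathbf v_p))<\gamma/2\}$$
satisfies the two required inclusions. Let $\mathcal G$ consist of all sets obtained in this way.

*Counting.* The set $E$ is determined by a discrete code and by real parameters. The code lists at most $264k$ indices of pairs, each marked as a member of $S$, a positive step or a negative step. There are at most $(3N+1)^{264k}$ codes. The real parameters are $\tau=1/\beta$, $\mathbf U_1$ and $\mathbf U_2$, at most $2k+1$ numbers in all.

Fix a code, and let $\mathbf Y$ have the listed vectors $\mathbf G\mathbf v_p$ as columns. The entries of $\mathbf Y$ have degree at most $2$ in the parameters. Both $\mathbf A$ and $\mathbf H$ have the form $\tau\mathbf I+\mathbf Y\boldsymbol\Theta\mathbf Y^T$, with $\boldsymbol\Theta$ diagonal and fixed by the code. Moreover,
$$(\tau\mathbf I+\mathbf Y\boldsymbol\Theta\mathbf Y^T)^{-1}=\tau^{-1}\big(\mathbf I-\mathbf Y(\tau\mathbf I+\boldsymbol\Theta\mathbf Y^T\mathbf Y)^{-1}\boldsymbol\Theta\mathbf Y^T\big),$$
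where the inner matrix has order at most $264k$.

After clearing squared denominators, membership of $p$ in $E$ is therefore decided by the signs of two polynomials of degree at most $C(k+1)$. By (F1), each code yields at most $(CN(k+1))^{2k+1}$ sets. □

*Proof of Theorem 3.* The claims are trivial when $K_{\gamma/16}(\mathbf M)>n$. We fix $k\in\{0,\dots,n\}$, treat the metrics with $K_{\gamma/16}(\mathbf M)\le k$, and take a union bound over $k$ and the two parts at the end. Let $\Pi=\exp(C(k+1)\ln n)$ bound the size of the family in Lemma 4 for up to $\binom{2n}2$ pairs.

*(a)* Let $\xi\ge8/n$ and $m=\xi n/2$. Suppose that one of these metrics has $\widehat R_\gamma(\mathbf M)=0$ and $\mathrm{err}(h_{\mathbf M})>\xi$. Draw a second sample $T'$ of size $n$. By Chebyshev's inequality, with probability at least $1/2$ at least $m$ of its points are misclassified. Each of them forms a pair of nonpositive margin with a point of $T$.

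Apply Lemma 4 to all pairs of the $2n$ points, and view each $E\in\mathcal G$ as a graph. On the event just described, some $E$ has no edge inside $T$ and has at least $m$ vertices adjacent to $T$.

Given the $2n$ points, $T$ is a uniform subset of size $n$. At the cost of a factor $2n+1$ in probability, we may instead select $T$ by independent fair coins. Fix $E$ and a maximal matching in it, with $\nu$ edges and vertex set $U$.

- If $\nu\ge m/4$, the probability that $T$ contains no edge is at most $(3/4)^{m/4}$.
- If $\nu<m/4$, reveal the coins of $U$. Every edge meets $U$, so this determines which vertices outside $U$ are adjacent to $T$. There must be at least $m-2\nu\ge m/2$ of them, and none may belong to $T$. This has probability at most $2^{-m/2}$.

The failure probability is thus at most $2(2n+1)\Pi(3/4)^{\xi n/8}$. Solving for $\xi$ gives (a).

*(b)* Let $m=\lfloor n/2\rfloor$. The statistic $\widehat R_\gamma$ is an average, over permutations of $T$, of means over $m$ independent pairs (Hoeffding, 1963). Also $R(\mathbf M)\le\Pr[\mu_{\mathbf M}(p)\le0]$. For independent pairs $p_i,p_i'$ and $t>0$, Jensen's inequality gives
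$$\mathbb E\,e^{t\sup_{\mathbf M}(R(\mathbf M)-\widehat R_\gamma(\mathbf M))}\le\mathbb E\exp\Big(\frac tm\sup_{\mathbf M}\sum_{i=1}^m\big(\mathbb 1[\mu_{\mathbf M}(p_i')\le0]-\mathbb 1[\mu_{\mathbf M}(p_i)<\gamma]\big)\Big).$$
By Lemma 4, the supremum on the right is at most $\max_{E\in\mathcal G}\sum_i(\mathbb 1_E(p_i')-\mathbb 1_E(p_i))$. Swapping $p_i$ and $p_i'$ independently at random bounds the expectation by $\Pi e^{t^2/(2m)}$.

By Markov's inequality, $\sup_{\mathbf M}(R-\widehat R_\gamma)$ exceeds $\xi$ with probability at most $\Pi e^{-m\xi^2/2}$. This gives (b). □

## D. Shattering with a prescribed spectrum

*Proof of Lemma 5.* Write $K=K_\Gamma(\rho)$, $m=\lfloor d/2\rfloor$ and $r_0=\lfloor\Gamma^{-2}\rfloor$, so that $1\le K\le dr_0$. Sort $\rho$ in decreasing order. By rescaling the spectrum and the vectors, we may assume $\rho_{\lceil d/2\rceil}=1$.

*Step 1: admissible submatrices.* Any symmetric $m\times m$ matrix whose eigenvalues can be listed as $\nu_i\in[\rho_{d+1-i},\rho_i]$ is the leading block of a member of $\mathcal O(\rho)$. To see this, rotate each $\operatorname{diag}(\rho_i,\rho_{d+1-i})$ until its first diagonal entry is $\nu_i$. Take the direct sum, adding the middle eigenvalue if $d$ is odd. Then rotate within the $m$ coordinates that carry the $\nu_i$. Each of the intervals contains $1$. All our vectors will lie in these $m$ coordinates.

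Take $\beta=1$ in Definition 3. Either the $m$ largest or the $m$ smallest eigenvalues contribute at least $K/2$ to the sum. In the first case, set $\zeta=1$ and $\delta_i=\rho_i-1$. In the second, set $\zeta=-1$ and $\delta_i=1-\rho_{d+1-i}$. Since $\psi(1+\zeta\delta_i)\le\min\{\delta_i,\delta_i^2\}$, the nonincreasing integers
$$\kappa_i=\min\big\{d,\lfloor\min\{\delta_i,\delta_i^2\}/\Gamma^2\rfloor\big\},\qquad i\le m,$$
have sum at least $K/2$.

*Step 2: one block.* Take $r$ indices with $\kappa_i\ge k$, where $1\le r\le\min\{k,r_0\}$. Define $\delta$ by $\min\{\delta,\delta^2\}=k\Gamma^2$, so that $\delta\le\delta_i$ for these indices. Put
$$a^2=\tfrac12\min\{\delta,1\},\qquad b^2=\frac\delta{52k}.$$
Then $2ab=\Gamma/\sqrt{26}$. Also $b^2r\le1/52$: use $r\le k$ if $\delta\le1$, and $r\le r_0$ otherwise.

Call $\boldsymbol\Sigma\in\{\pm1\}^{r\times k}$ *good* if its squared operator norm is at most $26k$. By (F3) and Markov's inequality, at least half of all sign matrices are good. Good matrices are also closed under negation. By (F2), they shatter a set of at least $\max\{1,\lfloor rk/2\rfloor\}\ge rk/3$ positions.

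For a good $\boldsymbol\Sigma$, let $\mathbf P=[a\mathbf I_r\ \ b\boldsymbol\Sigma]$. Consider the matrix $\mathbf I+\zeta\mathbf P^T\mathbf P$ on $r$ row coordinates $\mathbf u_i$ and $k$ column coordinates $\mathbf w_j$. Since $\|\mathbf P\|^2\le a^2+26kb^2\le\delta$, it has $r$ eigenvalues between $1$ and $1+\zeta\delta$, and its other eigenvalues equal $1$.

Let $t=2+\zeta(a^2+b^2r)\in[1,2.52]$ and $\mathbf v_{ij}^\iota=(\iota\mathbf u_i+\mathbf w_j)/\sqrt t$. The quadratic form $q$ of the block satisfies
$$q(\mathbf v_{ij}^\iota)=1+\iota\zeta\,\Sigma_{ij}\frac{2ab}t,\qquad\frac\Gamma{13}\le\frac{2ab}t\le1,\qquad q(\mathbf v_{ij}^+-\mathbf v_{ij}^-)=\frac{4(1+\zeta a^2)}t\ge\frac43 .$$
On the shattered positions, the signs $\sigma_{ij}=-\zeta\Sigma_{ij}$ can be chosen freely. The block therefore supplies at least $rk/3$ of the required pairs of vectors.

*Step 3: packing the blocks.* Let $m'=\lfloor(m-1)/6\rfloor$. Since $d\ge14$, we have $m'\ge cd$. Keep the indices $i\le m'$ with $\kappa_i\ge1$, and let $k_i$ be the largest power of two not exceeding $\min\{\kappa_i,m'\}$. Then
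$$\sum_ik_i\ge\frac{m'}{2d}\cdot\frac{m'}m\cdot\frac K2\ge cK .$$

For each $k$, split the indices with $k_i=k$ into full groups of size $\min\{k,r_0\}$ and at most one incomplete group. Each group defines a block as in Step 2. We count the coordinates that these blocks use.

- All blocks together use at most $m'$ row coordinates.
- Incomplete groups use at most $2m'$ column coordinates, since their widths are distinct powers of two.
- Full groups with $k\le r_0$ have as many columns as rows, so they use at most $m'$ column coordinates.
- Full groups with $k>r_0$ are included one at a time, until none is left or they use at least $m'$ column coordinates. They use fewer than $2m'$.

The included blocks thus fit on at most $6m'\le m-1$ coordinates, with no overlap. If all groups are included, then $\sum rk=\sum_ik_i\ge cK$. Otherwise, $\sum rk\ge r_0m'\ge cK$.

Take the direct sum of the blocks, with the identity on the unused coordinates, and let $\mathbf e$ be one unused coordinate. Assign the $r$ nontrivial eigenvalues of each block to its $r$ indices. By Step 1, this matrix is the leading block of a member of $\mathcal O(\rho)$, for every choice of good sign matrices. The shattered positions of all the blocks give $N\ge cK$ pairs of vectors with the stated properties. □
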